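# A Least-Squares Proof of the Entropic Characterization of Dynamic Quantum Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ji and Chitambar that characterizes free convertibility between quantum channels by the free conditional min-entropy. The proof covers all four equivalent statements under the original assumptions: finite-dimensional systems and a closed, convex, conjugation-invariant resource theory. We fit the target channel by least squares on the elements of an informationally complete measurement, and the residuals directly give a measure-and-prepare channel that violates the entropic conditions. No conic duality, minimax theorem, or dual basis is needed. The same method proves Ji and Chitambar's convertibility test by one-shot classical communication. It also proves their entropic formula for the global robustness when classical flags can be freely appended and discarded. An example shows that this formula can fail without the flag assumption.

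## I. Introduction

A quantum resource theory (QRT) singles out some transformations as free and asks what can be achieved with them [2]. In a dynamic QRT, the objects are channels and the transformations are superchannels. The most basic question is whether one given channel can be freely converted into another. A family of monotones that always settles this question is called complete.

The conditional min-entropy has repeatedly supplied such families. Gour, Jennings, Buscemi, Duan, and Marvian used it to characterize quantum majorization [3], and Gour extended it to the comparison of bipartite channels [4]. For general convex theories, complete families were found by Takagi and Regula for states and measurements [5], and by Gour and Scandolo [6] and Jenčová [7] for channels.

Ji and Chitambar [1, Theorem 1] expressed the conditions for channels through the free conditional min-entropy (FCME). They showed that it suffices to test measure-and-prepare channels built on one fixed measurement, and they reduced the test to a single conic program. Their proof first dualizes the program defining the entropy. It then obtains a separating functional from an abstract completeness theorem and reshapes it into a channel of the required form.

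In this paper, we show that both stages can be bypassed. The program defining the entropy can be evaluated by inspection. The required channel can be written down from a least-squares fit, provided that the error is measured on the elements of the given measurement.

### A. Main contribution

All results concern finite-dimensional systems and closed, convex, conjugation-invariant QRTs, which is the setting of Ref. [1].

- First, we prove the convertibility theorem of Ref. [1] in full (Theorem 1). Beyond linear algebra and compactness, the only fact we import is the standard pair of marginal identities for the Choi operator of a superchannel. The measurement need not have linearly independent elements.
- Second, we prove the robustness formula of Ref. [1, Theorem 3] for theories with free flags (Theorem 2). This assumption is implicit in the original proof, and we show that it cannot simply be omitted (Proposition 2).
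- Third, we prove the operational convertibility test of Ref. [1, Theorem 5] by the same fit, applied to adjoint channels (Theorem 3).

Obtaining a witness from a nearest point is a classical idea. It is the textbook proof of Euclidean separation, and it has long been used to construct entanglement witnesses [8], [9]. What we add is a choice of norm for which the witness already has the required form, together with direct evaluations of the two conic programs in the theorem.

### B. Organization of the paper

Section II fixes the notation and assumptions, and Sec. III evaluates the FCME. Section IV states the entropic characterizations and compares their proofs with earlier ones. Section V treats the communication task, and Sec. VI concludes. The whole proof of Theorem 1 consists of Appendices A, B, and C-A.

## II. Preliminaries

### A. Channels and superchannels

All systems are finite dimensional, and all positive operator-valued measures (POVMs) have finitely many outcomes. We write $d_{A_0}$ for the dimension of $A_0$, $I$ for the identity operator, and $\pi$ for the uniform state. Dropping a system from a superscript denotes a partial trace. Transposes refer to fixed bases, and logarithms have base 2. A POVM is *informationally complete* if its elements span the Hermitian operators.

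A dynamic system $A\equiv A_0\to A_1$ consists of an input and an output, and $\mathsf L^A$ denotes its set of channels. The Choi operator of a map $\Lambda$ is $J_\Lambda=\sum_{i,j}|i\rangle\langle j|\otimes\Lambda[|i\rangle\langle j|]$, so that

$$
\operatorname{tr}_{A_0}\!\left[J_\Lambda^\top(X\otimes I)\right]=\Lambda[X]^\top. \tag{1}
$$

The Choi operator $J_\Theta\ge0$ of a superchannel $\Theta$ from $A$ to $B$ is that of the linear map $J_\Lambda\mapsto J_{\Theta\{\Lambda\}}$. This agrees with the convention of Ref. [1]; see Ref. [6, Sec. II B]. Applying Eq. (1) to this map gives

$$
\operatorname{tr}_{A_0A_1}\!\left[J_\Theta^\top(J_\Lambda\otimes I)\right]=J_{\Theta\{\Lambda\}}^\top. \tag{2}
$$

The Choi operator $J$ of every superchannel satisfies [10], [4]

$$
J^{A_1B_0}=I^{A_1B_0},\qquad J^{A_0A_1B_0}=J^{A_0B_0}\otimes\pi^{A_1}. \tag{3}
$$

For channels $\Omega,\Phi\in\mathsf L^B$, we use the pairing

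$$
\langle\Omega,\Phi\rangle:=\operatorname{tr}[J_\Omega J_\Phi^\top]=\operatorname{tr}[J_\Omega^\top J_\Phi]\ge0.
$$

### B. Dynamic resource theories

**Definition 1** ([1]). A **dynamic QRT** assigns to each pair of dynamic systems a set $\mathcal S^{A\twoheadrightarrow B}$ of free superchannels, such that identities and compositions of free superchannels are free. The **free channels** $\mathcal C^B$ are the free superchannels from the trivial system to $B$.

Let $\mathcal S_{\rm J}^{A\twoheadrightarrow B}$ be the corresponding set of Choi operators. Throughout the paper, each of these sets is assumed to be closed, convex, and invariant under complex conjugation. These are the standing assumptions of Ref. [1, Secs. III-A and IV]. Since Choi operators of superchannels are Hermitian, conjugation invariance means that

$$
\mathcal S_{\rm J}^{A\twoheadrightarrow B}=\{J_\Theta^\top:\Theta\in\mathcal S^{A\twoheadrightarrow B}\}. \tag{4}
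$$

The set of channels in $B$ that are *reachable* from $\Lambda\in\mathsf L^A$ is

$$
\mathcal R^B(\Lambda):=\{\Theta\{\Lambda\}:\Theta\in\mathcal S^{A\twoheadrightarrow B}\}.
$$

It is compact and convex, being a linear image of a compact convex set. For $\Psi\in\mathsf L^B$, the two axioms of Definition 1 give

$$
\Psi\in\mathcal R^B(\Psi),\qquad \Psi\in\mathcal R^B(\Lambda)\ \Longrightarrow\ \mathcal R^B(\Psi)\subseteq\mathcal R^B(\Lambda). \tag{5}
$$

The axioms allow $\mathcal S^{A\twoheadrightarrow B}$ to be empty. To include this case, we take a maximum over an empty set to be $0$.

## III. Free Conditional Min-Entropy

For a set $\mathcal U$ of Hermitian operators, $\operatorname{cone}(\mathcal U)$ denotes the set of nonnegative multiples of its elements. The dual cone $\operatorname{cone}^*(\mathcal U)$ consists of the Hermitian $X$ with $\operatorname{tr}[XU]\ge0$ for all $U\in\mathcal U$.

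**Definition 2** ([1]). The **(extended) free conditional min-entropy** of a channel $\Gamma$ from $A_0B_0$ to $A_1B_1$ is

$$
H_{\min}^{\mathcal S}(B|A)_\Gamma:=\log(d_{A_0}d_{B_0})-\log\min_\gamma\operatorname{tr}[\gamma],
$$

where $\gamma$ ranges over the Hermitian operators on $A_0A_1B_0$ such that

$$
\gamma\otimes I^{B_1}-J_\Gamma\in\operatorname{cone}^*(\mathcal S_{\rm J}^{A\twoheadrightarrow B}),\qquad \gamma^{A_0B_0}=\pi^{A_0}\otimes\gamma^{B_0}. \tag{6}
$$

If $\mathcal S^{A\twoheadrightarrow B}$ is empty, we take the entropy to be $+\infty$. If $A$ is trivial, it is written $H_{\min}^{\mathcal C}(B)_\Gamma$.

**Proposition 1.** *For all $\Lambda\in\mathsf L^A$ and $\Omega\in\mathsf L^B$,*

$$
d_{B_0}2^{-H_{\min}^{\mathcal S}(B|A)_{\Lambda\otimes\Omega}}=\max_{\Phi\in\mathcal R^B(\Lambda)}\langle\Omega,\Phi\rangle. \tag{7}
$$

We prove Proposition 1 in Appendix B.

Equation (7) is due to Ref. [1], and it continues the view of min-entropies as support functions [4], [7], [11]. It is derived there from strong conic duality and the computation of a dual cone. We use only that $\gamma\otimes I^{B_1}$ has the same overlap with every superchannel, an instance of the affine duality of quantum networks [12], [7]. The cone constraint in Eq. (6) is therefore just a lower bound on the objective $\operatorname{tr}[\gamma]$.

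## IV. Resource Characterization with the FCME

### A. Deterministic free convertibility

Let $\tilde B$ be a copy of $B$. The following is Ref. [1, Theorem 1], without the requirement that the POVM elements be linearly independent.

**Theorem 1.** *Fix a closed, convex, conjugation-invariant dynamic QRT, channels $\Lambda\in\mathsf L^A$ and $\Psi\in\mathsf L^B$, and an informationally complete POVM $\{N_n\}_n$ on $B_0$. The four conditions below are equivalent.*

*(i) $\Theta\{\Lambda\}=\Psi$ for some $\Theta\in\mathcal S^{A\twoheadrightarrow B}$.*

*(ii) All channels $\Omega\in\mathsf L^{\tilde B}$ satisfy*

$$
H_{\min}^{\mathcal S}(\tilde B|A)_{\Lambda\otimes\Omega}\le H_{\min}^{\mathcal S}(\tilde B|B)_{\Psi\otimes\Omega}. \tag{8}
$$

*(iii) For every choice of states $\omega_n$ on $B_1$, Eq. (8) is satisfied by the channel*

$$
\Omega[\cdot]=\sum_n\operatorname{tr}[N_n(\cdot)]\,\omega_n. \tag{9}
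$$

*(iv) $g(\Lambda,\Psi)\ge1$. Here $g(\Lambda,\Psi)$ is the largest real $r$ for which some $\alpha\in\operatorname{cone}(\mathcal S_{\rm J}^{A\twoheadrightarrow B})$ satisfies*

$$
\operatorname{tr}_{A_0A_1B_0}\!\left[\alpha\,(J_\Lambda\otimes N_n\otimes I^{B_1})\right]\ge r\operatorname{tr}_{B_0}\!\left[J_\Psi^\top(N_n\otimes I^{B_1})\right]\quad\forall n, \tag{10}
$$

$$
\alpha^{A_1B_0}=I^{A_1B_0},\qquad\alpha^{A_0A_1B_0}=\alpha^{A_0B_0}\otimes\pi^{A_1}. \tag{11}
$$

We prove Theorem 1 in Appendix C-A. Taking $A_0$ and $B_0$ trivial gives the version for states [1, Corollary 1].

The central implication is (iii) ⇒ (i). A channel of the form (9) probes a channel $\Phi$ only through the operators $\Phi_n:=\Phi[N_n^\top]^\top$. We therefore choose a reachable $\Phi$ that minimizes $\sum_n\operatorname{tr}[(\Psi_n-\Phi_n)^2]$. If the minimum is $\delta^2>0$ and the residuals are $D_n=\Psi_n-\Phi_n$, then

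$$
\omega_n=\frac1{d_{B_1}}\left(I+\frac{D_n}{\delta}\right) \tag{12}
$$

are states, and the resulting channel $\Omega$ violates Eq. (8).

The table compares the two proofs step by step.

| Step | Ref. [1] | This paper |
|---|---|---|
| Eq. (7) | Conic duality, Slater's condition, a dual-cone lemma, and transposed supermaps (its Appendices A, B, and C-C) | One trace identity, Eq. (15) |
| (iii) ⇒ (i) | An abstract completeness theorem, an expansion of the separating functional, a dual-basis computation of traces, and a normalization (its Appendices E-A and F-A) | The residual formula (12) |
| (iv) ⇒ (i) | An auxiliary QRT, a second use of (iii) ⇒ (i), and a second optimization problem (its Appendix F-A) | A positive operator with zero trace vanishes |

The shortest earlier argument we know is that of Gour and Scandolo [6, Theorem 4]. It proves (i) ⇔ (ii), with the right-hand side of Eq. (7) in place of the entropy. It invokes the supporting hyperplane theorem to obtain an arbitrary Hermiticity-preserving map, which a second step turns into a channel. Reaching (iii) takes a further reduction, for which Ref. [1] follows Ref. [3] in using the dual basis of the POVM.

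Equation (12) does all three jobs at once. The residuals are already indexed by the POVM outcomes, their traces vanish, and $\delta$ bounds their eigenvalues. Jenčová's route [7], through the minimax theorem and dual norms, is longer. It also characterizes approximate conversion in the diamond norm, which we do not address.

Some form of separation is unavoidable. Let $A$ be trivial, and let the only free superchannels be the identities and the elements of a closed, convex, conjugation-invariant set $\mathcal C^B$. Then (ii) ⇒ (i) asserts that every channel outside $\mathcal C^B$ is separated from it by a linear functional. In our proof, this content is confined to the two-line Lemma 1.

### B. Resource global robustness

The *global robustness* of $\Lambda\in\mathsf L^A$ is

$$
R(\Lambda):=\inf\left\{r\ge0:\ \frac{\Lambda+r\Psi}{1+r}\in\mathcal C^A\text{ for some }\Psi\in\mathsf L^A\right\}\in[0,\infty].
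$$

The *free min-mutual information* [1] of a product channel is

$$
I_{\min}^{\mathcal S}(A;B)_{\Lambda\otimes\Omega}:=H_{\min}^{\mathcal C}(B)_\Omega-H_{\min}^{\mathcal S}(B|A)_{\Lambda\otimes\Omega}
=\log\frac{\max_{\Phi\in\mathcal R^B(\Lambda)}\langle\Omega,\Phi\rangle}{\max_{\Phi\in\mathcal C^B}\langle\Omega,\Phi\rangle}, \tag{13}
$$

where the second equality is Proposition 1.

We say that a QRT has *free flags on $A$* if the following holds for classical registers $X$ of every dimension. With $A^\times\equiv A_0\to A_1X$, both the superchannel $\Phi\mapsto\Phi\otimes|0\rangle\langle0|^X$ from $A$ to $A^\times$ and the superchannel $\Phi\mapsto\operatorname{tr}_X\circ\,\Phi$ from $A^\times$ to $A$ are free.

**Theorem 2.** *Fix a closed, convex, conjugation-invariant dynamic QRT with free flags on $A$ and with $\mathcal C^A\neq\emptyset$. Every $\Lambda\in\mathsf L^A$ satisfies*

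$$
\log(1+R(\Lambda))=\sup_{B,\ \Omega\in\mathsf L^B}I_{\min}^{\mathcal S}(A;B)_{\Lambda\otimes\Omega}, \tag{14}
$$

*where channels $\Omega$ that make the ratio in Eq. (13) equal to $0/0$ are left out.*

We prove Theorem 2 in Appendix C-B. As in Ref. [1], a witness is completed to a channel by spreading the missing weight over many flag values, a device that appears in Ref. [13]. Here the witness comes from Lemma 1 instead of a dual program.

Ref. [1, Theorem 3] states Eq. (14) without the flag assumption. Its proof, however, identifies a maximum over free superchannels into $A^\times$ with one over free superchannels into $A$. Free flags justify this step, but the axioms alone do not.

**Proposition 2.** *There exist a closed, convex, conjugation-invariant dynamic QRT and a qubit channel $\Lambda$ for which the left-hand side of Eq. (14) equals $1$ and the right-hand side equals $\log(3/2)$.*

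The example is given in Appendix C-C. It does not affect Theorems 1 and 3, which need no flags.

## V. Resource Characterization with an Operational Task

An *ensemble* on $B_0$ is a family of positive semidefinite operators $\{\nu_n\}_{n=1}^m$ whose traces sum to one. In the one-shot classical communication task of Ref. [1], the index $n$ is encoded by such an ensemble and decoded by a POVM $\{N_n\}_{n=1}^m$ on $B_1$. The holder of $\Lambda$ may transmit through any reachable channel. The best success probability is

$$
P(\Lambda;\nu,N):=\max_{\Phi\in\mathcal R^B(\Lambda)}\sum_n\operatorname{tr}\!\left[N_n\Phi[\nu_n]\right].
$$

**Theorem 3** ([1, Theorem 5]). *Fix a closed, convex, conjugation-invariant dynamic QRT and an informationally complete POVM $\{N_n\}_{n=1}^m$ on $B_1$. A channel $\Lambda\in\mathsf L^A$ is freely convertible to $\Psi\in\mathsf L^B$ exactly when $P(\Lambda;\nu,N)\ge P(\Psi;\nu,N)$ for all ensembles $\{\nu_n\}_{n=1}^m$ on $B_0$.*

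We prove Theorem 3 in Appendix D. The POVM now acts on the output, so the fit is applied to the adjoint channels.

## VI. Conclusions and Discussions

### A. Summary of results

We have derived the convertibility theorem of Ji and Chitambar, under its original assumptions, from a trace identity and a least-squares fit. When a conversion is impossible, the residuals exhibit a violated entropic condition. The same nearest-point argument gives their communication test and, with free flags, their robustness formula. We have not treated their probabilistic convertibility theorem or their other operational results.

### B. Open questions and outlook

Free flags are sufficient for Eq. (14), and it would be useful to know exactly which theories satisfy that formula. In addition, Eq. (17) below bounds the violation of the entropic conditions in terms of $\delta$, which depends on the POVM. One may ask which POVMs make this bound most informative about the diamond-norm conversion distance of Refs. [6], [7].

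## Appendix A: Points of Least Norm

The following fact is classical; see, e.g., Ref. [8, Proposition 5.1].

**Lemma 1.** *A nonempty closed convex subset $K$ of a finite-dimensional real inner-product space has an element $w$ of least norm, and $(w,x)\ge\|w\|^2$ for all $x\in K$.*

*Proof.* The element $w$ exists because closed balls are compact. For $x\in K$ and $0<t\le1$, convexity gives

$$
0\le\|w+t(x-w)\|^2-\|w\|^2=2t\,(w,x-w)+t^2\|x-w\|^2.
$$

Divide by $t$ and let $t\to0$. ∎

## Appendix B: Proof of Proposition 1

If $\mathcal S^{A\twoheadrightarrow B}$ is empty, both sides of Eq. (7) are zero by convention. Otherwise, let $J\in\mathcal S_{\rm J}^{A\twoheadrightarrow B}$, and let $\gamma$ satisfy the second constraint in Eq. (6). By Eq. (3), which also gives $J^{B_0}=d_{A_1}I$,

$$
\operatorname{tr}[J(\gamma\otimes I^{B_1})]=\frac{\operatorname{tr}[J^{A_0B_0}\gamma^{A_0B_0}]}{d_{A_1}}=\frac{\operatorname{tr}[J^{B_0}\gamma^{B_0}]}{d_{A_0}d_{A_1}}=\frac{\operatorname{tr}[\gamma]}{d_{A_0}}. \tag{15}
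$$

For $\Gamma=\Lambda\otimes\Omega$, the first constraint in Eq. (6) therefore says exactly that

$$
\frac{\operatorname{tr}[\gamma]}{d_{A_0}}\ge\max_{J\in\mathcal S_{\rm J}^{A\twoheadrightarrow B}}\operatorname{tr}[J(J_\Lambda\otimes J_\Omega)]=\max_{\Phi\in\mathcal R^B(\Lambda)}\langle\Omega,\Phi\rangle,
$$

where the equality uses Eqs. (4) and (2). A suitable multiple of the identity satisfies the second constraint and attains this bound. This proves Eq. (7). ∎

## Appendix C: Entropic Characterization of Quantum Resources

### A. Proof of Theorem 1

Write $\mathcal R\equiv\mathcal R^B(\Lambda)$, so that (i) reads $\Psi\in\mathcal R$. If $\mathcal R$ is empty, then (i) and (iv) fail. So do (ii) and (iii), by Eq. (7), because the choice $\omega_n=\pi$ gives $\langle\Omega,\Psi\rangle>0$. We may thus assume that $\mathcal R$ is nonempty.

**(i) ⇒ (ii) ⇒ (iii).** By Eq. (5), condition (i) gives $\mathcal R^B(\Psi)\subseteq\mathcal R$, and Eq. (7) then gives (ii). Condition (iii) is a special case of (ii).

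**(iii) ⇒ (i).** Recall that $\Phi_n=\Phi[N_n^\top]^\top$. The channel in Eq. (9) has Choi operator $\sum_nN_n^\top\otimes\omega_n$, so Eq. (1) gives

$$
\langle\Omega,\Phi\rangle=\sum_n\operatorname{tr}[\omega_n\Phi_n]. \tag{16}
$$

Suppose that $\Psi\notin\mathcal R$. Give tuples of Hermitian operators the inner product $\sum_n\operatorname{tr}[X_nY_n]$, and consider the compact convex set

$$
K=\{(\Psi_n-\Phi_n)_n:\Phi\in\mathcal R\}.
$$

Every entry of every tuple in $K$ is traceless, because channels preserve the trace. Also $0\notin K$, because the $N_n^\top$ span the Hermitian operators.

Let $(D_n)_n\in K$ have the least norm $\delta>0$. Since $\|D_n\|_\infty\le\delta$, the operators $\omega_n$ in Eq. (12) are states. For the corresponding $\Omega$ and every $\Phi\in\mathcal R$, Eq. (16), tracelessness, and Lemma 1 give

$$
\langle\Omega,\Psi\rangle-\langle\Omega,\Phi\rangle=\frac1{d_{B_1}\delta}\sum_n\operatorname{tr}[D_n(\Psi_n-\Phi_n)]\ge\frac{\delta}{d_{B_1}}>0. \tag{17}
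$$

As $\Psi\in\mathcal R^B(\Psi)$, Eq. (7) shows that this $\Omega$ violates Eq. (8).

**(i) ⇔ (iv).** By Eqs. (3) and (4), the elements of $\operatorname{cone}(\mathcal S_{\rm J}^{A\twoheadrightarrow B})$ that satisfy Eq. (11) are exactly the operators $J_\Theta^\top$ with $\Theta$ free. For $\alpha=J_\Theta^\top$ and $\Phi=\Theta\{\Lambda\}$, Eqs. (2) and (1) show that Eq. (10) is the transpose of

$$
\Phi[N_n]\ge r\,\Psi[N_n]\quad\forall n.
$$

If (i) holds, then $r=1$ is feasible. Conversely, if some $r\ge1$ is feasible, then each $\Phi[N_n]-\Psi[N_n]$ is positive semidefinite and traceless, hence zero. The $N_n$ span the Hermitian operators, so $\Phi=\Psi$. ∎

### B. Proof of Theorem 2

Suppose that $\Lambda+r\Psi=(1+r)F$ with $r\ge0$, $\Psi\in\mathsf L^A$, and $F\in\mathcal C^A$. For every $\Theta\in\mathcal S^{A\twoheadrightarrow B}$ and $\Omega\in\mathsf L^B$, positivity of the pairing gives

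$$
\langle\Omega,\Theta\{\Lambda\}\rangle\le(1+r)\langle\Omega,\Theta\{F\}\rangle.
$$

Since $\Theta\{F\}\in\mathcal C^B$, the ratio in Eq. (13) is at most $1+R(\Lambda)$.

For the reverse inequality, fix $0<\lambda<1+R(\Lambda)$. No $F\in\mathcal C^A$ satisfies $J_\Lambda\le\lambda J_F$. Otherwise $\lambda\ge1$ and $\lambda F-\Lambda$ would be $\lambda-1$ times a channel, giving $R(\Lambda)\le\lambda-1$. Hence zero does not belong to

$$
K=\{J_\Lambda-\lambda J_F+Q:\ F\in\mathcal C^A,\ Q\ge0\}.
$$

This set is convex, and it is closed as the sum of a compact set and a closed set. Let $W\ne0$ be its element of least Hilbert–Schmidt norm.

Lemma 1 applied to $W+Q$ gives $\operatorname{tr}[WQ]\ge0$ for all $Q\ge0$, so $W\ge0$. Applied to $J_\Lambda-\lambda J_F$, it gives $\operatorname{tr}[WJ_\Lambda]>\lambda\operatorname{tr}[WJ_F]$ for all $F\in\mathcal C^A$. Rescale $W$ to unit trace and set

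$$
a=\operatorname{tr}[WJ_\Lambda],\qquad b=\max_{F\in\mathcal C^A}\operatorname{tr}[WJ_F],
$$

so that $a>\lambda b$. Define $\Omega$ in $A^\times$ by

$$
J_\Omega^\top=W\otimes|0\rangle\langle0|^X+(I-W^{A_0})\otimes\pi^{A_1X}.
$$

This operator is positive semidefinite with marginal $I^{A_0}$, so $\Omega$ is a channel. Every $\Phi\in\mathsf L^{A^\times}$ satisfies

$$
\langle\Omega,\Phi\rangle=\operatorname{tr}[(W\otimes|0\rangle\langle0|)J_\Phi]+\varepsilon,\qquad\varepsilon=\frac{d_{A_0}-1}{d_{A_1}d_X}.
$$

For the reachable channel $\Phi=\Lambda\otimes|0\rangle\langle0|$, this value is $a+\varepsilon$. For a free $\Phi$, it is at most $b+\varepsilon$, since $|0\rangle\langle0|\le I$ and $\operatorname{tr}_X\circ\,\Phi$ is free. The ratio in Eq. (13) is therefore at least $(a+\varepsilon)/(b+\varepsilon)\in(0,\infty]$, which exceeds $\lambda$ for large $d_X$. Letting $\lambda$ increase to $1+R(\Lambda)$ proves Eq. (14). ∎

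### C. Proof of Proposition 2

Let $\Pi^B[\cdot]=\operatorname{tr}[\cdot]\,\pi^{B_1}$. Take $\mathcal S^{A\twoheadrightarrow B}$ to be the convex hull of the replacement $\Phi\mapsto\operatorname{tr}[\Phi[\pi]]\,\Pi^B$ and, when $A$ and $B$ have the same input and output dimensions, the identity. These sets form a closed, convex, conjugation-invariant QRT with $\mathcal C^B=\{\Pi^B\}$. Let $\Lambda$ be the qubit channel with

$$
J_\Lambda=|0\rangle\langle0|\otimes|0\rangle\langle0|+|1\rangle\langle1|\otimes\pi.
$$

Since $J_\Pi=I/2$ and $\|J_\Lambda\|_\infty=1$, the inequality $J_\Lambda\le(1+r)J_\Pi$ holds exactly when $r\ge1$. Thus $R(\Lambda)=1$.

If $B$ is not a qubit-to-qubit system, then $\mathcal R^B(\Lambda)=\mathcal C^B$, and the ratio in Eq. (13) is $1$. Otherwise, $\mathcal R^B(\Lambda)$ is the segment from $\Pi$ to $\Lambda$, and

$$
\langle\Omega,\Pi\rangle=1,\qquad\langle\Omega,\Lambda\rangle=\langle0|\,\Omega[|0\rangle\langle0|]\,|0\rangle+\tfrac12\le\tfrac32,
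$$

with equality for the identity channel. The supremum in Eq. (14) is therefore $\log(3/2)$. ∎

## Appendix D: Proof of Theorem 3

Necessity follows from Eq. (5). For sufficiency, suppose that $\Psi\notin\mathcal R^B(\Lambda)$. If this set is empty, the ensemble $\nu_n=I/(md_{B_0})$ gives $P(\Psi;\nu,N)=1/m>0=P(\Lambda;\nu,N)$.

Otherwise, let $\dagger$ denote the adjoint of a map, and consider the compact convex set

$$
K=\{(\Psi^\dagger[N_n]-\Phi^\dagger[N_n])_n:\Phi\in\mathcal R^B(\Lambda)\}.
$$

It does not contain zero, by informational completeness. The entries of each tuple sum to zero, because adjoints of channels are unital. Let $(D_n)_n\in K$ have the least norm $\delta>0$ for the inner product of Appendix C-A. Then $\nu_n=(I+D_n/\delta)/(md_{B_0})$ defines an ensemble. By Lemma 1, every $\Phi\in\mathcal R^B(\Lambda)$ satisfies

$$
\sum_n\operatorname{tr}\!\left[N_n(\Psi-\Phi)[\nu_n]\right]=\frac1{md_{B_0}\delta}\sum_n\operatorname{tr}\!\left[D_n(\Psi^\dagger-\Phi^\dagger)[N_n]\right]\ge\frac{\delta}{md_{B_0}}.
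$$

Since $\Psi\in\mathcal R^B(\Psi)$, we conclude that $P(\Psi;\nu,N)>P(\Lambda;\nu,N)$. ∎
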